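# Sharp Sparsity Thresholds for Match and Decode in Sparse Regression Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Match and decode (MAD) is a greedy decoder for sparse regression codes whose dictionaries are built from Gold codes or mutually unbiased bases (MUB). Its known recovery guarantee, due to Sinha and Kannu, assumes no noise and stops at sparsity of order √N, where N is the block length. We improve this guarantee in two ways, without changing the decoder. First, we find the exact worst-case threshold in terms of the coherences of the dictionary and the constellation. Second, we find the asymptotic threshold for typical supports, with or without Gaussian noise. Without noise, it is N/ln N for MUB and N/(2 ln N) for Gold codes. Below it, a vanishing fraction of the decisions is wrong, simultaneously for all modulation symbols. Above it, for balanced partitions and random symbols, a constant fraction is wrong.

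## I. Introduction

Sparse regression codes (SPARC) communicate over the Gaussian channel by adding $K$ columns of an $N\times L$ dictionary matrix [2]. With Gaussian dictionaries and power allocation, they reach capacity under adaptive successive decoding [3] and approximate message passing [4]. These analyses rely on the randomness of the dictionary.

Sinha and Kannu [1] used deterministic dictionaries with mutual coherence $\mu$ of order $1/\sqrt N$, and proposed the MAD decoder and its parallel version PMAD. For a PSK constellation with coherence $\gamma$, they proved that MAD recovers every noiseless codeword if
$$K<\min\Big\{\frac{1+\mu}{2\mu},\ 1+\frac{1-\gamma}{2\mu}\Big\}.\tag{1}$$
The first term is Tropp's bound for orthogonal matching pursuit (OMP) [5].

For random signals, one-step thresholding works up to sparsity of order $1/(\mu^2\log L)$ [6]. Sequential greedy algorithms are harder to analyze, because the order of their decisions depends on the signal. Schnass [7] explains this difficulty and overcomes it for OMP with decaying coefficients, which excludes PSK. The closest statement we know is by Chi, Xie and Calderbank [8, Theorem 1]. For a detector similar to MAD, it asserts exact recovery on a random support when $K\le 1/(800\mu^2\log L)$, under further coherence and noise conditions. We do not use that result. Our contributions are as follows.

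We replace $1-\gamma$ in (1) by $\sqrt{2-2\gamma}$, and show that the resulting condition cannot be improved (Theorem 1).

We determine the threshold of MAD and PMAD on typical supports of the Gold and MUB dictionaries, including its constant and its dependence on the noise (Theorem 2). The admissible sparsity rises from order $\sqrt N$ to order $N/\ln N$. For noiseless MUB, it is about 1600 times that in [8], holds for all symbols at once, and has a matching converse. The guarantee allows a vanishing fraction of errors. We show that errors cannot be excluded altogether from a statement covering all symbols, and that an outer code corrects them with vanishing rate loss.

The proof follows the energy of the residual, so the order of the decisions need not be known. It uses Maurey's sampling method [9] in the manner of the margin bounds in [10], and a covering argument inspired by the container method [11].

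Sections II and III describe the codes and dictionaries. Section IV gives the worst-case threshold and Section V the typical one. Section VI concludes, and the Appendix proves the probabilistic estimates.

## II. Generalized SPARC Encoding

Let $A$ have unit-norm columns $a_1,\dots,a_L$. Write $\langle u,w\rangle=w^*u$, $(u,w)=\operatorname{Re}\langle u,w\rangle$ and $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The observation is
$$y=Ax+v,\qquad x=\sum_{k=1}^K\beta_ke_{\alpha_k},$$
where the $e_i$ are the standard basis vectors. The noise $v$ is white Gaussian with variance $\sigma^2\ge0$ per real dimension. The columns $a_{\alpha_k}$ are called *active*.

The symbols $\beta_k$ come from a constellation of $M\ge2$ points of modulus one. Its coherence is $\gamma=\max_{\beta\ne\beta'}\operatorname{Re}(\bar\beta\beta')$, and its minimum distance is $d_{\min}=\sqrt{2-2\gamma}$.

We consider both encoders of [1]. In *sub-block structure encoding* (SSE), $\alpha_k$ lies in the $k$th of $K$ disjoint sub-blocks of columns. Each sub-block may use its own rotation of the constellation. In *sub-block free encoding* (SFE), the support is any $K$-subset of the columns.

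## III. Dictionary Matrices

Let $n$ be the number of real dimensions. Section V concerns the following two dictionaries from [1].

* **MUB.** Here $N$ is a power of 2, $L=N^2$ and $n=2N$. The columns form $N$ bases that, together with the standard basis, are mutually unbiased. We use equally spaced $M$-PSK, with $M\ge4$ a fixed power of 2.
* **Gold.** Here $N+1$ is an odd power of 2, $L=(N+1)^2$ and $n=N$. The columns are the normalized $\pm1$ forms of the nonzero words of the Gold code, and one column of the identity matrix. We use BPSK.

For a vector $z$, put $V_z(i)=\max_{|\beta|=1}\sum_j(\beta a_i,z_ja_j)^2$. In the Gold case all scalars are real.

**Lemma 1.** *For an absolute constant $C$, both dictionaries satisfy $\mu^2\le C/n$ and $\|AA^*-(L/N)I\|\le1$. If $z$ has $h\le n$ nonzero entries, all of modulus one, then*
$$\frac1L\sum_i\big(V_z(i)-h/n\big)_+\le C\sqrt h/n.\tag{2}$$

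*Proof.* The coherence bounds are standard [1].

For MUB, $AA^*=NI$. With $X=\sum_jz_j^2\,a_j\otimes a_j$, we have $\|X\|^2\le h+h^2/N\le3h$ and
$$V_z(i)\le h/n+\tfrac12|z_i|+\tfrac12|\langle X,a_i\otimes a_i\rangle|.$$
A complete set of MUB is a projective 2-design [12]. That is, the sum of $(a\otimes a)(a\otimes a)^*$ over its vectors is twice the projection onto symmetric tensors. Hence $\sum_i|\langle X,a_i\otimes a_i\rangle|^2\le6h$, and Cauchy–Schwarz gives (2).

The Gold code has dual distance five [13], so the entries of a uniformly random codeword $a$, in normalized $\pm1$ form, are 4-wise independent. Thus $\mathbb E\,aa^T=I/N$. For $X=\sum_jz_j^2a_ja_j^T$, the form $a^TXa$ has mean $h/N$ and variance at most $2\|X\|_F^2/N^2\le Ch/N^2$. Replacing the zero word by the extra column changes $AA^*$ by at most 1 in norm, and the average in (2) by at most $h/L$. ∎

## IV. Decoding Algorithm

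### A. Match and Decode

MAD starts from $r_0=y$. At each of $K$ iterations, it selects an available column $a_i$ and a symbol $\beta$ maximizing $(r_t,\beta a_i)$, and sets $r_{t+1}=r_t-\beta a_i$. Therefore
$$\|r_t\|^2-\|r_{t+1}\|^2=2(r_t,\beta a_i)-1.\tag{3}$$
The selected column then becomes unavailable, and in SSE so does its whole sub-block. Ties may be broken arbitrarily. An *error* is a selected pair that is not one of the transmitted pairs $(\alpha_k,\beta_k)$.

PMAD tries several first columns, each with its best symbol. It continues each path with MAD and returns one of the paths.

### B. The Exact Worst-Case Guarantee

**Theorem 1.** *For any dictionary with coherence $\mu>0$ and any PSK constellation, MAD recovers every noiseless codeword if*
$$K<\min\Big\{\frac{1+\mu}{2\mu},\ 1+\frac{\sqrt{2-2\gamma}}{2\mu}\Big\}.\tag{4}$$
*If $K\ge2$ exceeds the right side, there are a dictionary with coherence at most $\mu$ and a noiseless codeword for which the first decision is wrong.*

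*Proof.* For an active column, $|\langle y,a_{\alpha_k}\rangle-\beta_k|\le(K-1)\mu<d_{\min}/2$. The best symbol for a column is the one nearest to its correlation with $y$, so here it is $\beta_k$. Its metric is at least $1-(K-1)\mu$. This exceeds $K\mu$, which bounds the metric of any inactive column. The first decision is therefore correct, and induction proves recovery.

For the converse, send the same symbol $\beta$ on $a_1,\dots,a_K$. Suppose first that $\mu>1/(2K-1)$, and put $\mu'=\min\{\mu,1/K\}$. As in the known example for OMP [14], take $K+1$ unit vectors $-a_0,a_1,\dots,a_K$ with pairwise inner product $-\mu'$. For SSE, place $a_0$ in the first sub-block. Its metric $K\mu'$ exceeds the metric $1-(K-1)\mu'$ of every correct pair.

Otherwise, $\mu\le1/(2K-1)$ and $(K-1)\mu>d_{\min}/2$. Choose symbols $\beta$ and $\beta\xi$ at minimum distance, and put $\theta=(\xi-1)/d_{\min}$. For distinct $k,l\ge2$, prescribe
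$$\langle a_k,a_1\rangle=\mu\theta,\qquad\langle a_k,a_l\rangle=-\mu.$$
This Gram matrix is diagonally dominant, so such unit vectors exist. The correct metric of $a_1$ is $1+(K-1)\mu\operatorname{Re}\theta$. The other correct metrics equal $1+\mu\operatorname{Re}\theta-(K-2)\mu$ and are no larger. But
$$(y,\beta\xi a_1)-(y,\beta a_1)=(K-1)\mu d_{\min}-d_{\min}^2/2>0.\qquad∎$$

For BPSK and QPSK, (4) agrees with (1). For $M$-PSK, it enlarges the constellation-dependent bound on $K-1$ by the factor $1/\sin(\pi/M)$. With 8-PSK and MUB of length 1024, the guaranteed sparsity rises from 5 to 13.

## V. Performance Guarantees for Typical Supports

### A. The Sharp Threshold

From now on, $A$ is one of the dictionaries of Section III, and the support is uniformly random. In SSE, we assume that every sub-block has at least $L/(2K)$ columns, as the partitioning algorithm of [1] ensures.

Let $\nu_i$ be the probability that column $i$ is active. An SSE partition is *balanced* if
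$$\Big\|\sum_i\nu_ia_ia_i^*-\frac KNI\Big\|\le\frac1N.$$
By Lemma 1, any partition into sub-blocks of size $L/K$ is balanced. So is any MUB partition into unions of bases. The latter includes the partition of [1], with columns in their natural order, for all $K\le N/2$.

Define
$$\ell=\ln(L/K),\qquad\tau^2=\sigma^2+K/n,\qquad\rho=2\ell\tau^2.$$

**Theorem 2.** *Fix $M$ and $\epsilon\in(0,1/2)$. There are $C,c>0$ such that, for all large $N$ and $N^{1/4}\le K\le N$, each conclusion below holds with probability at least $1-\exp(-cK^{1/4})$.*

*(a) Let $\rho\le1-\epsilon$, with SSE or SFE. Then, simultaneously for all choices of the symbols, MAD makes at most $CK/\sqrt{\ln N}$ errors.*

*(b) Let $1+\epsilon\le\rho\le1/\epsilon$, with balanced SSE and independent uniform symbols. Then MAD makes at least $cK$ errors.*

*Both statements also hold for PMAD with any number of paths.*

Without noise, $\rho=1$ gives $K\sim N/\ln N$ for MUB and $K\sim N/(2\ln N)$ for Gold codes. With $\mathrm{snr}=K/(n\sigma^2)$, it gives the rate $\mathrm{snr}/(2+2\,\mathrm{snr})$ nats per real dimension. This is the equal-power rate obtained in [3] with a Gaussian dictionary and a different decoder.

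### B. Three Estimates

Below, $C$ and $c$ depend only on $M$ and $\epsilon$, and $N$ is large. "With high probability" refers to a bound of the form in Theorem 2. In both parts of the theorem,
$$\ln L\le C\ell,\qquad\sigma^2+K/n\le C/\ell,\qquad\mu^2\le C/(K\ell).\tag{5}$$

A uniform $K$-subset can be generated by drawing $K$ disjoint random sets of $\lfloor L/K\rfloor$ columns, and then one column from each. For SFE we condition on these sets, which the decoder does not use. Thus, for both encoders, the $\alpha_k$ are independent and $\nu_i\le2K/L$. The bit mapping of [1] uses at least half of all $K$-subsets, so it at most doubles the failure probability.

Let $\mathcal Z_s$ be the set of vectors with at most $s$ nonzero entries, each in the constellation of its column. A *pattern* is a sequence $p_1,\dots,p_K$ in which $p_k$ is a difference of two numbers, each zero or a symbol of sub-block $k$. There are at most $e^{CK}$ patterns, and $|p_k|\le2$. Let $\mathcal D$ be the set of corresponding vectors $d=\sum_kp_ke_{\alpha_k}$. Finally, put
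$$H=A^*A-I,\qquad s_0=\lceil K/\sqrt\ell\,\rceil.$$

The following lemmas are proved in the Appendix. The first bounds the interference on active columns.

**Lemma 2.** *With high probability, the following holds for all $d\in\mathcal D$, $T\subseteq\{1,\dots,K\}$, integers $s\in[s_0,2K]$, and $z\in\mathcal Z_s$ with $\|Az\|^2\le\ell^{1/4}s$:*
$$\sum_{k\in T}\Big(|\langle v,a_{\alpha_k}\rangle|+|(Hd)_{\alpha_k}|+|(Hz)_{\alpha_k}|\Big)\le Cs\Big(\frac{|T|}K\Big)^{1/3},\tag{6}$$
$$(v,Az)\le C\sqrt s\,\|Az\|.\tag{7}$$

In particular, taking $z=0$ and $s=s_0$,
$$\|Ad\|^2=\|d\|^2+O(s_0),\qquad(v,Ad)=O(s_0)\qquad\text{for all }d\in\mathcal D.\tag{8}$$

The second bounds the energy that wrong columns can remove below the threshold.

**Lemma 3.** *Let $\rho\le1-\epsilon$, fix $\omega\ge1$, and let $N$ be large depending also on $\omega$. With high probability,*
$$2(v+Ad,Az)-\|Az\|^2\le(1-\epsilon/2)s$$
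*for all $d\in\mathcal D$ with $\|d\|^2\le(1+\epsilon/4)K$, all integers $s\in[s_0,\omega s_0]$, and all $z\in\mathcal Z_s$ that vanish on the support of $x$ and satisfy $\|Az\|^2\le\ell^{1/4}s$.*

The third says that, above the threshold, large metrics survive any small change of the observation.

**Lemma 4.** *Under the assumptions of Theorem 2(b), there are constants $\eta,c_1,\delta_0>0$ such that the following holds with high probability. For every set $R$ of at least $(1-\delta_0)K$ sub-blocks and every $r$ with $\|y-r\|\le c_1\sqrt K$, some column $a_i$ in these sub-blocks and one of its symbols $\beta$ satisfy $(r,\beta a_i)>1+\eta$.*

### C. Proof of Theorem 2

Work on the event of Lemma 2, and consider MAD or any path of PMAD. After $t$ iterations, suppose it has selected $f_t$ inactive columns, and $g_t$ active columns with wrong symbols. Write its estimate as $x-d_t+z_t$, where $d_t\in\mathcal D$ and $z_t\in\mathcal Z_{f_t}$ vanishes on the support of $x$. Then $r_t=v+Ad_t-Az_t$. Put
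$$s_t=s_0+f_t,\qquad\Delta_t=\|y\|^2-\|r_t\|^2,\qquad\Phi_t=2(v+Ad_t,Az_t)-\|Az_t\|^2.$$

*Energy balance.* There are $K-t+f_t$ unselected active columns, so $\|d_t\|^2\ge K-t+f_t+d_{\min}^2g_t$. By (8),
$$\Delta_t\le t-f_t-d_{\min}^2g_t+\Phi_t+Cs_0.\tag{9}$$

Call time $j$ *regular* if $\|Az_j\|^2\le\ell^{1/4}s_j$. At time $j<K$, at least $K-j$ active columns are available, and each satisfies
$$\langle r_j,a_{\alpha_k}\rangle=\beta_k+\langle v,a_{\alpha_k}\rangle+(Hd_j)_{\alpha_k}-(Hz_j)_{\alpha_k}.$$
The greedy choice is at least as good as the average of $K-j$ such correct choices. At a regular time, (3) and (6) therefore give
$$\Delta_{j+1}-\Delta_j\ge1-C\pi_js_j,\qquad\pi_j=K^{-1/3}(K-j)^{-2/3}.$$
Note that $\sum_{j<K}\pi_j\le3$.

The first step of a PMAD path need not be greedy. Its correlation is nonnegative, however, so $\Delta_1\ge-1$, and this loss is absorbed in $Cs_0$. Summing and comparing with (9), we find that if all times before $t$ are regular, then
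$$f_t+d_{\min}^2g_t\le\Phi_t+Cs_0+C\sum_{j<t}\pi_js_j.\tag{10}$$

Time 0 is regular. Suppose times $0,\dots,t$ are regular. Since $s_j$ is nondecreasing, (10) gives $\Phi_t\ge-Cs_t$. On the other hand, (6) and (7) give
$$\Phi_t\le Cs_t+C\sqrt{s_t}\,\|Az_t\|-\|Az_t\|^2.$$
Together with (10), these imply
$$\|Az_t\|^2\le Cs_t,\qquad\Phi_t\le Cs_t,\qquad g_t\le Cs_t.\tag{11}$$
Since $\|Az_{t+1}\|\le\|Az_t\|+1$, time $t+1$ is regular. Hence (10) and (11) hold for all $t\le K$.

*Part (a).* Work also on the event of Lemma 3, with $\omega$ chosen below. While $s_t\le\omega s_0$, we have $\|d_t\|^2\le K+3g_t=(1+o(1))K$. Lemma 3 then gives $\Phi_t\le(1-\epsilon/2)s_t$, and (10) becomes
$$s_t\le C_1s_0+C_1\sum_{j<t}\pi_js_j.$$
The constant $C_1$ does not depend on $\omega$. The discrete Gronwall inequality gives $s_t\le C_1e^{3C_1}s_0$.

Choose $\omega=C_1e^{3C_1}+1$. Since $s_t$ increases by at most one per iteration, the condition $s_t\le\omega s_0$ persists up to $t=K$. By (11), the number of errors is $f_K+g_K\le Cs_0$.

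*Part (b).* Work also on the event of Lemma 4. Let $0<\delta'\le\delta\le\delta_0$, and suppose there are at most $\delta'K$ errors. Then $s_j\le2\delta'K$ for all $j$. For $j\le t=\lfloor\delta K\rfloor$, (8) and (11) give
$$\|y-r_j\|\le\|A(x-d_j)\|+\|Az_j\|\le C\sqrt{\delta K}.$$
Choose $\delta$ so that this is at most $c_1\sqrt K$. Apply Lemma 4 to the sub-blocks available at time $j$. By (3), each greedy step before time $t$ removes energy at least $1+2\eta$, so
$$\Delta_t\ge(1+2\eta)(t-1)-1.$$
But (9) and (11) give $\Delta_t\le t+C\delta'K$. This is a contradiction when $\delta'$ is a small enough constant. ∎

### D. The Remaining Errors

Part (a) cannot be strengthened to zero errors for all symbols. Consider noiseless SFE with MUB and QPSK, on a support satisfying (8). Since $K<N$, some basis contains no active column. Take a column $a$ in that basis, and choose the symbols so that $(\beta_ka_{\alpha_k},a)\ge1/\sqrt{2N}$ for all $k$. In an error-free run, $a$ stays available, so by (3) the total energy removed is at least $K^2/\sqrt{2N}-K$. As $\|y\|^2\le2K$, this forces $K\le3\sqrt{2N}$.

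The errors can be corrected by an outer code, as in [2]. For equal sub-blocks, regard each pair $(\alpha_k,\beta_k)$ as an element of a field of size $ML/K$. A Reed–Solomon code of length $K$ and rate $1-O(1/\sqrt{\ln N})$ corrects the number of errors in part (a). Its cosets partition the messages, so some coset has block error probability at most $\exp(-cK^{1/4})$.

## VI. Conclusions

We determined two thresholds of the MAD decoder. For perfect recovery of all codewords, (4) is the exact threshold in terms of $\mu$ and $\gamma$. For a vanishing fraction of errors with the Gold and MUB dictionaries, the threshold is $2(\sigma^2+K/n)\ln(L/K)=1$. The second result is asymptotic and gives no numerical guarantee at the lengths $N\le128$ simulated in [1]. Finite-length bounds, and a converse for SFE and unbalanced partitions, are left for future work.

## Appendix

We use the Hoeffding, bounded differences and Gaussian concentration inequalities in their standard forms [15].

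### A. Sketches and Proof of Lemma 2

Regard $\nu$ as a measure of total mass $K$ on the columns. Lemma 1 and (5) give, for every vector $w$,
$$\sum_i\nu_i|(Hw)_i|^2\le\frac C\ell\big(\|Aw\|^2+\|w\|^2\big).\tag{12}$$

Suppose $w$ is a sum of $s$ terms $w_ie_i$ with $|w_i|\le2$, padded with zero terms if necessary. An *$m$-sketch* $\tilde w$ is $s/m$ times the sum of $m$ independent uniform draws from these terms. Its mean is $w$. By Hoeffding's inequality and (5),
$$\mathbb P\big(|(H\tilde w-Hw)_i|>b\big)\le4\exp(-cmb^2K\ell/s^2).\tag{13}$$

We claim that, with high probability, for all $\xi>0$,
$$\#\{k:|(Hw)_{\alpha_k}|>\xi s/K\}\le CK\xi^{-3/2}\tag{14}$$
in each of two cases:

1. $w=z$, with $z$ and $s$ as in Lemma 2;
2. $w=d\in\mathcal D$, with $s=s_0$ and $\|Ad\|^2\le9K$.

It suffices to treat powers of two $\xi$ between a large constant and $C\sqrt K$. Below this range (14) is trivial, and above it the set is empty. Put $b=\xi s/K$ and $u=K\xi^{-3/2}$, so that $u\ge cK^{1/4}$.

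In case 1, take $m=\lceil K\xi^{-7/4}/\ell\rceil$. There are at most $(LM+1)^m\le e^{Cu}$ possible sketches. In case 2, sample from the $K$ terms of $d$, with $m=\lceil K\xi^{-7/4}\rceil$. A sketch is then specified by a multiset of $m$ pairs $(k,p_k)$, and there are at most $(CK/m)^m\le e^{Cu}$ specifications. In both cases $m\le Cu$, and (13) gives
$$\mathbb P\big(|(H\tilde w-Hw)_i|>b/4\big)\le q:=4e^{-c\xi^{1/4}}\le\tfrac12.$$

For a fixed specification, put
$$X=\#\{k:|(H\tilde w)_{\alpha_k}|>b/2\},\qquad\bar X=\nu\{i:|(H\tilde w)_i|>b/2\}.$$
In case 2, condition on the at most $m$ indices $\alpha_k$ used by the specification. They determine $\tilde w$ and contribute at most $m$ to $X$. The remaining indicators are independent.

A sum of independent indicators with mean at most $\bar X$ exceeds $2\bar X+u'$ with probability at most $e^{-u'}$. By a union bound, with high probability $X\le2\bar X+Cu$ for all specifications, all $s$ and all $\xi$. Averaging this inequality over the sketches of a given $w$ yields
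$$\tfrac12\#\{k:|(Hw)_{\alpha_k}|>b\}\le2\nu\{i:|(Hw)_i|>b/4\}+2Kq+Cu.$$
By (12), the first term on the right is at most $CK\xi^{-2}$ in both cases. This proves (14).

By (14), the $j$th largest of the numbers $|(Hw)_{\alpha_k}|$ is at most $C(s/K)(K/j)^{2/3}$. Summing over $j\le|T|$ gives the corresponding parts of (6).

We now remove the restriction in case 2. If $\|Ad\|^2\le9K$, the bound just proved gives $\|Ad\|^2\le4K+Cs_0\le5K$. Adding one nonzero entry changes $\|Ad\|$ by at most 2. By induction on the number of nonzero entries, every $d\in\mathcal D$ satisfies the restriction.

Finally, $(\sum_k|\langle v,a_{\alpha_k}\rangle|^2)^{1/2}$ has mean at most $\sigma\sqrt{2K}$ and is $\sqrt{1+K\mu}$-Lipschitz in $v$. It is therefore at most $3\sigma\sqrt K$ with high probability, and Cauchy–Schwarz gives the noise part of (6). Inequality (7) follows from $\sigma^2\le C/\ell$, the Gaussian tail bound, and a union bound over the at most $(LM+1)^s$ members of $\mathcal Z_s$. ∎

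### B. Splitting the Wrong Columns

Beyond sparsity $1/\mu$, the norm $\|Az\|$ can be much smaller than $\|z\|$. The next lemma confines this cancellation to a part of $z$ that has few possible values.

**Lemma 5.** *Fix $\omega\ge1$, and let $s\in[s_0,\omega s_0]$ be an integer. There is a nonrandom set $\mathcal Y$ of at most $e^{C_\omega K}$ vectors with the following property. Every $z\in\mathcal Z_s$ splits into vectors with disjoint supports as $z=z'+z''$, where $z'\in\mathcal Y$ and*
$$\|z''\|^2\le\|Az\|^2+\epsilon s/8.$$

*Proof.* Put $\delta=\epsilon/8$ and $m=\lceil Cs^2/K\rceil$, with $C$ large. By (13) and a union bound over the columns, each $z$ has an $m$-sketch with $\|H(z-\tilde z)\|_\infty\le\delta/4$. Assign one such sketch to each $z$. This divides $\mathcal Z_s$ into at most $(LM+1)^m\le e^{C_\omega K}$ classes. Two members $z,w$ of a class satisfy
$$\|A(z-w)\|^2\ge\|z-w\|^2-\|z-w\|_1\|H(z-w)\|_\infty\ge\|z-w\|^2-\delta s.$$

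Within a class, choose $w_1,w_2,\dots$ for as long as possible subject to
$$h_j>\|Aw_j\|^2+\delta s,$$
where $h_j$ counts the support points of $w_j$ outside all earlier supports. Suppose this lasts $J\ge1$ steps, and let $\bar w$ be the average of the chosen vectors. Then
$$\sum_j\|Aw_j\|^2\ge\frac1J\sum_{j<j'}\|A(w_j-w_{j'})\|^2\ge\sum_j\|w_j-\bar w\|^2-\frac{J\delta s}2.$$
A coordinate that first appears in $w_j$ takes $j-1$ zero values and then a value of modulus one. It contributes at least $1-1/j$ to the last sum. Hence
$$J\delta s<\sum_j\big(h_j-\|Aw_j\|^2\big)\le2s\sqrt J+J\delta s/2,$$
so $J<16/\delta^2$.

Let $U$ be the union of the chosen supports when the process stops. Then $|U|\le16s/\delta^2$, and every $z$ in the class has at most $\|Az\|^2+\delta s$ support points outside $U$. Let $z'$ be its restriction to $U$. Each class contributes at most $(M+1)^{|U|}$ such restrictions to $\mathcal Y$. ∎

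### C. Proof of Lemma 3

Put $\bar\tau^2=(1-3\epsilon/4)/(2\ell)$. The assumptions give $\sigma^2+\|d\|^2/n\le\bar\tau^2$. For a large constant $B$, chosen below, set
$$m=\lceil BK/\ell\rceil,\qquad\lambda=\frac m{s\bar\tau^2},\qquad b=\frac{Bs}K.$$
Then $2BK/s\le\lambda\le9BK/s$. The $o(\cdot)$ terms below are for fixed $B$ and $\omega$. The constants $C$ and $C_\omega$ do not depend on $B$.

For a pattern $p$ and a vector $w$, define
$$Y_k(w)=\operatorname{Re}\big(\bar p_k(Hw)_{\alpha_k}\big),\qquad S(w)=(v,Aw)+\sum_k\min\{Y_k(w),b\}.$$
Let $\mathcal W$ consist of all sums of a member of $\mathcal Y$ and an $m$-sketch of a member of $\mathcal Z_s$. This set is nonrandom. Counting multisets,
$$\ln|\mathcal W|\le C_\omega K+\ln\binom{LM+m}m\le C_\omega K+(1+o(1))m\ell.$$

Apply Markov's inequality to $e^{\lambda S(w)}$ and take a union bound. With probability at least $1-e^{-K}$, for all $s$, all patterns and all $w\in\mathcal W$,
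$$\lambda S(w)\le\frac{\lambda^2\sigma^2}2\|Aw\|^2+\sum_k\ln\mathbb E_{\alpha_k}e^{\lambda\min\{Y_k(w),b\}}+(1+o(1))m\ell+C_\omega K.\tag{15}$$
Here $\mathbb E_{\alpha_k}$ averages over sub-block $k$ with $w$ and $p$ held fixed.

Work on this event and on that of Lemma 2. Given $d$ and $z$, use the pattern of $d$, split $z$ by Lemma 5, and put $h=\|z''\|^2\le s$. Let $w$ be $z'$ plus a random $m$-sketch of $z''$, padded to $s$ terms. We average (15) over this sketch, writing $\tilde{\mathbb E}$ for the average.

*Noise term.* We have $\tilde{\mathbb E}\|Aw\|^2\le\|Az\|^2+sh/m$. Also,
$$\lambda^2\ell^{-3/4}s\le81B^2K\ell^{-1/4}=o(K).\tag{16}$$
So the first term in (15) averages to at most $\lambda h\sigma^2/(2\bar\tau^2)+o(K)$.

*Interference term.* Call column $i$ *bad* if $|(Hz)_i|>1/\lambda$ or $V_{z''}(i)>(h+s^{3/4})/n$. By (12), (16) and (2), the bad columns have $\nu$-measure $o(K)$.

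Fix a value $i$ of $\alpha_k$ that is not bad. Then $\lambda Y_k(w)$ has mean at most 2. It is a constant plus $m$ independent terms, each bounded by $2\mu/\bar\tau^2=o(1)$. Its variance is at most
$$\frac{\lambda^2s}m|p_k|^2V_{z''}(i)\le2\chi_k+o(1),\qquad\chi_k:=\frac{\lambda h|p_k|^2}{2n\bar\tau^2}\le CB.$$
Expanding the exponential of each centered term to second order gives $\tilde{\mathbb E}e^{\lambda Y_k(w)}\le e^{\chi_k+3}$. For a bad column, the truncated exponential is at most $e^{\lambda b}\le e^{9B^2}$. By Jensen's inequality, the sum in (15) averages to at most
$$\sum_k\ln\Big(e^{\chi_k+3}+e^{9B^2}\,\mathbb P(\alpha_k\text{ is bad})\Big)\le\sum_k\chi_k+3K+o(K).$$

Substituting both estimates into (15), and using $\sigma^2+\|d\|^2/n\le\bar\tau^2$, we obtain
$$2\tilde{\mathbb E}S(w)\le h+\big(1-3\epsilon/4+C_\omega/B+o(1)\big)s.\tag{17}$$

*Removing the truncation.* The supports of $d$ and $z$ are disjoint, so $\sum_kY_k(z)=(Ad,Az)$. Moreover,
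$$\min\{Y_k(w),b\}\ge Y_k(z)-(Y_k(z)-b)_+-|Y_k(w)-Y_k(z)|.$$
The last term has average at most $2s\mu/\sqrt m\le Cs/(K\sqrt B)$. For $T=\{k:Y_k(z)>b\}$, (6) gives
$$Bs|T|/K\le\sum_{k\in T}Y_k(z)\le Cs(|T|/K)^{1/3}.$$
Thus $(|T|/K)^{1/3}\le C/\sqrt B$, and the middle sum is at most $Cs/\sqrt B$. It follows that
$$(v+Ad,Az)\le\tilde{\mathbb E}S(w)+Cs/\sqrt B.$$
Combine this with (17) and $h\le\|Az\|^2+\epsilon s/8$. Taking $B$ large, and then $N$ large, proves the lemma. ∎

### D. Proof of Lemma 4

By absorbing phases into the columns, we may assume that every constellation contains 1. Put $\eta=\epsilon/10$ and $\theta=1+3\eta$, so that $\theta^2<1+\epsilon$. Fix a set $R$ of at least $K/2$ sub-blocks. Let $I$ be its set of columns, so $|I|\ge L/4$, and let
$$\mathcal K_R=\{r:(r,a_i)\le1+\eta\text{ for all }i\in I\}.$$
We show that $y$ is far from $\mathcal K_R$, by constructing a separating vector from the columns with metric near $\theta$.

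*Weights.* Put $\zeta_i=(v,a_i)+\operatorname{Re}(Hx)_i=(y,a_i)-\operatorname{Re}x_i$. Each pair $(\zeta_i,\zeta_j)$ is a Gaussian vector plus $K$ independent symmetric vectors with entries bounded by $\mu$. For MUB we have $\mathbb E\beta_k^2=0$. Since the partition is balanced, both dictionaries give, for all $i,j$,
$$\mathbb E\zeta_i\zeta_j=\sigma^2(a_i,a_j)+\frac Nn\operatorname{Re}\sum_l\nu_lH_{il}\overline{H_{jl}}=\tau^2(a_i,a_j)+O(1/n).\tag{18}$$

Let $\Lambda=\ell^2$ and $\psi(t)=1/\cosh(\Lambda(t-\theta))$. Then $0<\psi\le1$, and
$$|\psi^{(j)}|\le C\Lambda^j\psi\quad(j\le4),\qquad\psi(t+u)\le e^{\Lambda|u|}\psi(t),\tag{19}$$
$$|t-\theta|\,\psi(t)\le\eta\psi(t)+e^{-c\ell^2}.\tag{20}$$
For $\xi\sim\mathcal N(0,\tau^2)$, put $q=\mathbb E\psi(\xi)$. Integrating over $[\theta-1/\Lambda,\theta]$ gives $q\ge c\Lambda^{-1}e^{-\theta^2\ell/\rho}$. Hence $K/(qL)=o(1)$ and $e^{-c\ell^2}=o(q)$.

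*Two-point estimate.* Fix $i\ne j$, and let $G(t,t')=\psi(t)\psi(t')$. Following Lindeberg's method, replace the $K$ summands of $(\zeta_i,\zeta_j)$ one at a time by Gaussian vectors with the same covariance.

A summand $X$ and its replacement $X'$ have equal moments up to order three. Since $\Lambda\mu\le1$, Taylor's theorem and (19) give, at every point $w\in\mathbb R^2$,
$$|\mathbb EG(w+X)-\mathbb EG(w+X')|\le C\Lambda^4\mu^4G(w)\le C\Lambda^4\mu^4\,\mathbb EG(w+X).$$
All the replacements together therefore change $\mathbb EG$ by a factor $1+O(\Lambda^4/n)$.

Let $\Psi(\Sigma)$ be the mean of $G$ under $\mathcal N(0,\Sigma)$. By Gaussian integration by parts and (19), its first and second derivatives in the entries of $\Sigma$ are bounded by $C\Lambda^2\Psi$ and $C\Lambda^4\Psi$. Expanding around the diagonal covariance with entries $\tau^2$, and using (18), we get
$$\mathbb E\psi(\zeta_i)\psi(\zeta_j)=q^2\big[1+\kappa\cdot(a_i,a_j)+O(\ell^8/n)\big],\tag{21}$$
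where, by (20),
$$0\le\kappa=\frac{\tau^2(\mathbb E\psi'(\xi))^2}{q^2}=\frac{(\mathbb E\,\xi\psi(\xi))^2}{\tau^2q^2}\le C\ell.$$
The same argument in one dimension gives $\mathbb E\psi(\zeta_i)=(1+o(1))q$.

*Separating vector.* Put $D=(q|I|)^{-1}\sum_{i\in I}\psi(\zeta_i)a_i$. By (21), Lemma 1 and (5),
$$\mathbb E\|D\|^2\le\frac2{q|I|}+\frac{\|A\|^2}{|I|}+\kappa\mu^2+O(\mu\ell^8/n)\le\frac CK.$$
For every $r\in\mathcal K_R$,
$$(y-r,D)\ge\frac1{q|I|}\sum_{i\in I}\psi(\zeta_i)(\zeta_i-1-\eta)-\frac K{q|I|}.$$
By (20), the right side has mean at least $\eta-o(1)$. Take $r$ nearest to $y$ and apply Cauchy–Schwarz. This gives
$$\mathbb E\operatorname{dist}(y,\mathcal K_R)^2\ge cK.\tag{22}$$

*Concentration.* Let $\phi(x)=\mathbb E_v\operatorname{dist}(Ax+v,\mathcal K_R)$. The distance is 1-Lipschitz in $v$, so its variance given $x$ is at most $\sigma^2$. By (22), $\mathbb E\phi^2\ge10c_1^2K$ for a constant $c_1>0$. Also $\phi\le2n$, because $0\in\mathcal K_R$.

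Call $x$ *good* if its support satisfies the first estimate in (8). This holds with high probability. Define
$$\mathcal X_+=\{x\text{ good}:\phi(x)\ge3c_1\sqrt K\},\qquad\mathcal X_-=\{x\text{ good}:\phi(x)\le2c_1\sqrt K\}.$$
The preceding bounds give $\mathbb P(\mathcal X_+)\ge n^{-2}$. If two good signals differ in $j$ sub-blocks, then
$$|\phi(x)-\phi(x')|\le\|A(x-x')\|\le2\sqrt{j+Cs_0}.$$
So $\mathcal X_+$ and $\mathcal X_-$ are at Hamming distance at least $c_1^2K/5$.

By the bounded differences inequality, two sets at Hamming distance $j$ in a product of $K$ probability spaces have probabilities whose product is at most $e^{-j^2/K}$. Hence $\mathbb P(\mathcal X_-)\le e^{-cK}$. Gaussian concentration in $v$ now gives
$$\mathbb P\big(x\text{ is good and }\operatorname{dist}(y,\mathcal K_R)\le c_1\sqrt K\big)\le e^{-c_2K},$$
with $c_1,c_2>0$ independent of $R$.

Choose $\delta_0<1/2$ so small that at most $e^{c_2K/2}$ sets $R$ omit at most $\delta_0K$ sub-blocks. A union bound over these sets completes the proof. ∎
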